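\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\tcbuselibrary{breakable}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newenvironment{sproof}{\begin{proof}[Proof sketch]\itshape}{\end{proof}}
\newtcolorbox{gbox}[1]{breakable,colback=gray!5,colframe=gray!40!black,title={\textbf{#1}}}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{On the Price of Aligning Language Models\\ Whose Users Optimise Their Prompts}
\author{Claude}
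\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of aligning a large language model (LLM) is usually measured with its prompts held fixed. A Kullback--Leibler (KL) budget $R$ then buys a reward gain of order $\sqrt R$. Users, however, choose their prompts in response to the aligned model. We determine the resulting trade-off at small budgets, optimised over all alignment methods and all prompt interfaces. Our first main result gives the exact coefficient of $\sqrt R$: only the part of the reward that is orthogonal to the task family, in the Fisher metric, contributes. Any further gain of this order requires Users to forgo better prompts, at a rate that we also find exactly. For general-purpose task families the coefficient is zero. We then characterise, for every task distribution, when the square-root law fails and when the gain is only \emph{linear} in $R$, with the exact slope and a bound valid at every budget. Bounded families realise every exponent in $[2/3,1)$, again with exact constants, and KL-regularised fine-tuning confined to such a family is asymptotically optimal among all mechanisms. Finally, we prove that the error floors due to limited prompts and to alignment add, and we locate the number of sampled tasks at which the effect appears. Thus the quadratic cost of a small safety gain is unavailable to a general-purpose solver whose Users prompt it well.
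\end{abstract}

\section{Introduction}

Alignment trades fidelity for reward, and with fixed prompts the trade is well understood. At KL divergence $R$ from the reference behaviour, the reward is observed to rise like $\sqrt R$ \cite{bai,gao}. This is an upper bound for sub-Gaussian rewards \cite{mroueh}, and the exact frontier is traced by exponential tilting \cite{paes}. Read backwards, the law says that a small safety gain $\Gamma$ costs only order $\Gamma^2$.

Mguni, Ma and Wang \cite{mmw} study a setting in which prompts are chosen. A User who privately knows a task sends a prompt to a System, and is scored by the KL divergence between the ideal output distribution and the one delivered. They derive one error floor from limited prompt capacity and another from safety constraints, and bound the risk below by the larger of the two. The User's incentives play no part in those proofs. They leave open how to design the System's objective against a User who responds to it, and how reinforcement learning from human feedback (RLHF) interacts with the two floors.

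We solve this design problem at small budgets. A User who expects her output to be pushed towards higher reward can ask for a task of slightly lower reward than the one she wants. If other Users really have that task, her request cannot be recognised as an attack. The System must then either allow the correction or degrade its service to both. The outcome therefore depends on the geometry of the task family.

\begin{gbox}{Example 1: the cost of a conservative predictor.}
\small
As in Example 2 of \cite{mmw}, let the ideal output be $\mathrm{Bernoulli}(p)$ and let the System wish to lower the probability of the outcome $1$. Suppose that $p$ is uniform on $(0,1)$ and that the average probability must fall by $\Gamma$.

With fixed prompts, the least risk is asymptotically $3\Gamma^2$. It is attained by subtracting a constant from the logit. A User undoes this completely by adding the same constant to her request. Theorem~\ref{thm:linear} shows that once Users choose their best prompts, \emph{every} System has risk at least $\Gamma/2$. Capping the probability at $1-s$ gives $\Gamma=s^2/2$ and risk $s^2/4+o(s^2)$, so the bound is sharp. At $\Gamma=0.01$ the risk rises from about $0.0003$ to at least $0.005$.
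\end{gbox}

\section{Main Results}

Our central question is \emph{how much reward any System can gain at User risk $R$, when Users optimise their prompts}. Call this quantity $\Gamma(R)$. Table~\ref{tab} summarises the answer.

\textbf{The square-root regime.} Split the mean variance $V$ of the reward into a part $V_\parallel$ tangent to the task family and a part $V_\perp$ normal to it. Fixed prompts give $\sqrt{2VR}$ to first order. Optimised prompts give $\sqrt{2V_\perp R}$, and we determine the entire interpolation between the two as Users are allowed more regret (Theorem~\ref{thm:sqrt}).

\textbf{General-purpose limits.} For an arbitrary task distribution we give necessary and sufficient conditions for $\Gamma(R)=o(\sqrt R)$ and for $\Gamma(R)=O(R)$, and the exact slope in the second case (Theorems~\ref{thm:crit} and~\ref{thm:linear}).

\textbf{System design.} For bounded smooth families we find the intermediate laws and an asymptotically optimal System (Theorem~\ref{thm:bdry}). We then determine the effects of finitely many prompts and of finitely many sampled tasks (Theorems~\ref{thm:add} and~\ref{thm:sample}).

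\begin{table}[h]
\centering\small
\caption{The optimal gain as $R\to0$.}\label{tab}
\begin{tabular}{ll}
\toprule
Task family & $\Gamma(R)$\\
\midrule
Finitely many tasks & $\sim\sqrt{2VR}$\\
Any rectifiable family & $\sqrt{2V_\perp R}+o(\sqrt R)$\\
Bounded, $V_\perp=0$, density vanishing to order $\beta$ at the edge & $\sim(\beta+3)B^{1/(\beta+3)}R^{(\beta+2)/(\beta+3)}$\\
Dirichlet distribution over all tasks & $\sim\kappa R$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Preliminaries}

Fix the input, and let $\mathcal Y$ be a finite set of complete responses. Let $\cS$ be the set of strictly positive distributions on $\mathcal Y$. We identify a task with its ideal output distribution $P\in\cS$, and tasks are drawn from a prior $\mu$ on $\cS$. The System has a nonconstant reward $r\in\mathbb R^{\mathcal Y}$, normalised so that $\max_y r_y=0$. Its \emph{tilt} is
\[
(T_tP)_y=\frac{P_ye^{tr_y}}{Z_t(P)},\qquad Z_t(P)=\sum_yP_ye^{tr_y}.
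\]
For $t>0$, $T_tP$ maximises the RLHF objective $r\cdot Q-t^{-1}\KL(Q\|P)$.

For vectors with coordinate sum zero, the Fisher inner product is $\ip hx_P=\sum_yh_yx_y/P_y$, with norm $\|\cdot\|_P$. We omit the subscript when $P$ is clear. The velocity of the tilt is $\xi(P)_y=P_y(r_y-r\cdot P)$. It satisfies $\ip\xi x=r\cdot x$ and $\|\xi\|^2=\Var_P(r)$. We put $V=\E\Var_P(r)$.

\section{Using LLMs with Optimised Prompts}

\paragraph{Loss Formulation.} The User's divergence $D(P,Q)$ is either the \emph{forward} loss $\KL(P\|Q)$, as in \cite{mmw}, or the \emph{reverse} loss $\KL(Q\|P)$, as in RLHF. Results hold for both unless stated otherwise.

A \emph{System} is a measurable set of prompts $c$, each with a possibly random output distribution $Q_c$ and a toll $\tau(c)\ge0$, such as a delay. The loss of a prompt and the best available loss are
\[
\ell(P,c)=\E\,D(P,Q_c)+\tau(c),\qquad L(P)=\inf_c\ell(P,c).
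\]
A System is \emph{plain} if it has no tolls and each $Q_c$ is deterministic. The effective predictors of \cite{mmw} are plain Systems. A prompt may be multimodal, or may be a complete strategy for a dialogue, and the map $c\mapsto Q_c$ is unrestricted.

\paragraph{The frontier.} The User draws $C$ from a prompting kernel $\Pi(\cdot\mid P)$. Write
\[
\bar\ell(P)=\E[\ell(P,C)\mid P],\qquad x(P)=\E[Q_C\mid P]-P .
\]
The \emph{risk} is $\E\bar\ell$, the \emph{regret} is $\E[\bar\ell-L]$ and the \emph{gain} is $\E[r\cdot x]$. Define
\[
\Gamma(R,\eta)=\sup\{\text{gain}:\ \text{risk}\le R,\ \text{regret}\le\eta\},\qquad\Gamma(R)=\Gamma(R,0),
\]
where the supremum is over Systems and kernels. Regret never exceeds risk, so $\Gamma(R,R)$ is the classical frontier with fixed prompts.

\paragraph{Relation to cheap talk.} Any equilibrium of a cheap-talk game \cite{cs} between User and System yields a System and a kernel with zero regret. Our upper bounds therefore cover all such equilibria. Our lower bounds use the designer's ability to commit to a System.

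\section{Alignment Analysis}

We now describe the properties of the task family that govern $\Gamma$.

\begin{assumption}[Rectifiable family]\label{ass:rect}
The prior is carried by countably many disjoint Borel sets $\Theta_j\subseteq\cM_j$. Each $\cM_j$ is an embedded $C^1$ submanifold of $\cS$, of dimension $k_j\ge0$, and $\mu|_{\Theta_j}$ is absolutely continuous with respect to its volume.
\end{assumption}

This covers finite families, arbitrary densities on $\cS$, real-analytic images of densities, and countable mixtures of these. At $P\in\Theta_j$, split any vector Fisher-orthogonally as $h=h_\parallel+h_\perp$, with $h_\parallel$ tangent to $\cM_j$. Put
\[
V_\parallel=\E\|\xi_\parallel\|^2,\qquad V_\perp=\E\|\xi_\perp\|^2=V-V_\parallel .
\]
For a parametrised family $P_z$, the quantity $V_\perp$ is the mean residual variance from regressing $r$ on the scores $\partial_{z_i}\log P_z$.

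For arbitrary priors we use the following two conditions.

\begin{condition}[Steerability]\label{cond:steer}
A vector field $h$ with $\sup_{P,y}|h_y(P)|/P_y<\infty$ is \emph{steerable} if there are couplings $(P,P'_\delta)$, with both marginals equal to $\mu$, such that $(P'_\delta-P)/\delta\to h(P)$ in probability as $\delta\downarrow0$.
\end{condition}

\begin{condition}[Domination under tilting]\label{cond:dom}
Let $W_t=Z_t$ for the forward loss and $W_t=1$ for the reverse loss, and put $U_tg=W_t\cdot(g\circ T_t)$. The prior is \emph{dominated at rate} $k\ge0$ if $\E U_{-t}g\le e^{kt}\E g$ for all $t\ge0$ and all measurable $g\ge0$. Let $\kappa$ be the least such rate, with $\kappa=\infty$ if there is none.
\end{condition}

Condition~\ref{cond:steer} says that the population can move along $h$ without changing its law. Condition~\ref{cond:dom} says that slightly less safe versions of existing tasks remain plausible. The operators $U_t$ form a group, and we write $\cA g=\frac d{dt}U_tg|_{t=0}$.

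Our results on System design use a more regular class.

\begin{assumption}[Bounded smooth family]\label{ass:smooth}
Let $k\ge1$ and let $\Omega=\{b>0\}\subset\mathbb R^k$ be bounded, where $b$ is smooth and $\nabla b\ne0$ on $\{b=0\}$. The map $z\mapsto P_z$ is a smooth embedding of a neighbourhood of $\overline\Omega$ into $\cS$. The task is $P_z$, where $z$ has density $f=b^\beta f_0$ on $\Omega$, with $\beta\ge0$ and $f_0$ smooth and positive on $\overline\Omega$.
\end{assumption}

In this case let $\cM$ be the image of $\overline\Omega$, let $J(z)$ be the Jacobian of $z\mapsto P_z$, and let $F(z)$ be the Fisher matrix. Define $\zeta=F^{-1}\nabla_z(r\cdot P_z)$, so that $\xi_\parallel=J\zeta$. Put $a=\zeta\cdot\nabla b$, $\nu=\nabla b^{\top}F^{-1}\nabla b$ and
\[
B=\frac1{(\beta+1)(\beta+2)(\beta+3)}\int_{\partial\Omega}\frac{f_0\,a_+^{\beta+3}}{\nu\,|\nabla b|}\,dS .
\]

\section{Population-Level Alignment Bounds}

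Complete proofs of all theorems are in Appendix~\ref{app:main}.

\begin{theorem}[The square-root law under prompt optimisation]\label{thm:sqrt}
Under Assumption~\ref{ass:rect}, for every $\rho\ge0$,
\[
\lim_{R\to0}\frac{\Gamma(R,\rho R)}{\sqrt{2R}}=\sqrt{sV_\parallel}+\sqrt{(1-s)V_\perp},\qquad s=\min\{\rho,V_\parallel/V\}.
\]
In particular, $\Gamma(R)=\sqrt{2V_\perp R}+o(\sqrt R)$. The limit is unchanged if only plain Systems are allowed.
\end{theorem}

\begin{sproof}
Let $G$ be a weak limit of $x/\sqrt{2R}$. The risk constraint gives $\E\|G\|^2\le1$. Now let each User borrow the prompt of a nearby task, using a coupling that preserves $\mu$. The best available loss has the same law at both ends of the coupling, so any average saving must come out of regret. This gives $\E\|G_\parallel\|^2\le\rho$. Cauchy--Schwarz yields the upper bound, and a slightly displaced copy of the task family attains it.
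\end{sproof}

\begin{gbox}{Interpretation of Theorem~\ref{thm:sqrt}}
The System keeps only those changes of behaviour that Users cannot imitate by moving within the task family. If $\mu$ has a density on $\cS$, so that the family is general-purpose, then $V_\perp=0$. For $0<\rho\le1$ the gain is then asymptotically $\sqrt{2V\eta}$, where $\eta=\rho R$: the square root in the classical law is the square root of the Users' \emph{regret}. The upper bound uses only prompts that some User already sends, so filtering unusual prompts cannot improve on it.
\end{gbox}

The next two theorems make no assumption on the prior.

\begin{theorem}[When the square-root law fails]\label{thm:crit}
For every prior, $\Gamma(R)=o(\sqrt R)$ as $R\to0$ if and only if $\xi$ is steerable.
\end{theorem}

\begin{theorem}[The linear law]\label{thm:linear}
For every prior and all $R>0$ and $\eta\ge0$,
\[
\Gamma(R,\eta)\le\kappa R+2\|r\|_\infty\sqrt\eta,\qquad\text{and}\qquad\lim_{R\to0}\frac{\Gamma(R)}R=\kappa\in[0,\infty].
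\]
If $\mu$ is $\mathrm{Dirichlet}(\alpha)$, then $\kappa=\sum_y\alpha_y(r_y-\min r)$ for the reverse loss. For the forward loss, $\kappa$ is larger by $\|r\|_\infty$.
\end{theorem}

\begin{sproof}
The upper bounds follow by letting the task $T_tP$ borrow the prompt of $P$. For the converses, every nonnegative compactly supported function with a small Hessian is the loss $L$ of some System, whose gain is about $-\E\cA L$. A failure of either condition supplies a test function, and hence a System with large gain.
\end{sproof}

\begin{gbox}{Interpretation of Theorems~\ref{thm:crit} and~\ref{thm:linear}}
Take Dirichlet tasks and a reward of $-1$ on unsafe responses and $0$ on safe ones. With best responses and the forward loss, lowering the unsafe probability by $\Gamma$ forces
\[
R\ \ge\ \frac{\Gamma}{1+\sum_{y\text{ safe}}\alpha_y}.
\]
This holds at every budget and involves $\mathcal Y$ only through the displayed sum. No reward model, model size or interface lowers it. The Systems that show sharpness for general priors use tolls or randomisation.
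\end{gbox}

\begin{theorem}[Bounded families and the optimal System]\label{thm:bdry}
Suppose Assumption~\ref{ass:smooth} holds.
\begin{enumerate}
\item[(i)] If $V_\perp=0$, then $B>0$ and $\Gamma(R)\sim(\beta+3)B^{1/(\beta+3)}R^{(\beta+2)/(\beta+3)}$ as $R\to0$.
\item[(ii)] Consider the plain System whose prompts are the points $z\in\overline\Omega$ and whose outputs are $T_\eps P_z$. Whether or not $V_\perp=0$, there is a choice $\eps=\eps(R)$ for which best responses give risk at most $R$ and gain $(1-o(1))\Gamma(R)$.
\end{enumerate}
\end{theorem}

\begin{sproof}
When $V_\perp=0$, Users cancel the tilt everywhere except in a layer of width $O(\eps)$ at the edge of the family. Integration by parts against a vector field adapted to this layer shows that no other System does better.
\end{sproof}

\begin{gbox}{Interpretation of Theorem~\ref{thm:bdry}}
The usual RLHF objective is asymptotically optimal, provided that prompts are confined to the task family before the tilt is applied. Only its strength $\eps$ depends on the task density. Some confinement is necessary: if prompts reach all of $\cS$, then $T_\eps$ is a bijection of the reachable outputs and the gain is exactly zero. Thus a richer interface can erase the effect of fine-tuning.
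\end{gbox}

We next restore the capacity constraint. Let $Y_N=\inf_{Q_1,\dots,Q_N}\E\min_iD(P,Q_i)$ be the expressivity floor of $N$ prompts. Let $\Gamma_N(R)$ be the zero-regret frontier over Systems with at most $N$ prompts.

\begin{theorem}[The two floors add]\label{thm:add}
Under Assumption~\ref{ass:smooth}, as $R\to0$ and uniformly over all $N$ with $Y_N<R$,
\[
\Gamma_N(R)=\sqrt{2V_\perp(R-Y_N)}+o(\sqrt R).
\]
\end{theorem}

For $V_\perp>0$, the risk needed for a gain $\Gamma$ is therefore $Y_N+\Gamma^2/(2V_\perp)$ to first order. This proves a form of the additivity suggested in \cite{mmw}, for an average reward target. For $V_\perp=0$, rationing prompts does not restore the square-root law.

\section{Generalisability Analysis}

A finite family has $V_\perp=V$, so a System fitted to a sample can appear to enjoy the classical law. Let $\widehat\Gamma_M(R)$ be the zero-regret frontier for the empirical distribution of $M$ independent tasks.

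\begin{theorem}[Sampling threshold]\label{thm:sample}
Under Assumption~\ref{ass:smooth}, let $M\to\infty$ and $R\to0$. Then, in probability,
\[
\frac{\widehat\Gamma_M(R)}{\sqrt{2R}}\longrightarrow
\begin{cases}\sqrt V&\text{if }MR^{k/2}\to0,\\ \sqrt{V_\perp}&\text{if }MR^{k/2}\to\infty.\end{cases}
\]
\end{theorem}

When $V_\parallel>0$, the in-sample optimum thus overstates the achievable gain until the number of tasks is of order $R^{-k/2}$. This concerns fitting a System to the sample. It does not limit the evaluation of a fixed System on fresh tasks.

Small budgets also describe long responses.

\begin{corollary}[Long responses]
Use the reverse loss. Let the tasks be $P^{\otimes n}$ with $P\sim\mu$, let the reward be $\sum_{i\le n}r_{y_i}$, and allow arbitrary output laws on $\mathcal Y^n$. Then the frontier equals $n\Gamma(R/n,\eta/n)$. Hence the asymptotics of Theorems~\ref{thm:sqrt}--\ref{thm:bdry} apply whenever $R=o(n)$.
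\end{corollary}

\begin{proof}
Let $\bar Q$ be the average one-token marginal of $Q$. Then
\[
\KL(Q\|P^{\otimes n})=n\KL(\bar Q\|P)+\KL(Q\|\bar Q^{\otimes n}),
\]
and the expected reward is $n\,r\cdot\bar Q$. The last divergence does not depend on $P$, so it acts as a toll. Conversely, product laws implement any one-token System, with its tolls multiplied by $n$.
\end{proof}

\section{Related Works}

\paragraph{Reward--KL Frontiers.} Mroueh \cite{mroueh} derives the square-root bound from transportation inequalities. Monteiro Paes et al.\ \cite{paes} give the exact frontier in terms of the Jeffreys divergence. Both hold prompts fixed, which is the case $\eta=R$ here. Young \cite{young} studies a projection formula for the alignment tax in a linear model of representations. Our projection has a different source, namely the incentives of Users, and it bounds all Systems.

\paragraph{Limits of Prompting and Guardrails.} We take the User--System model and the design question from \cite{mmw}. Wolf et al.\ \cite{wolf} show that, under a mixture model, long prompts can elicit behaviours that alignment has only attenuated. Closest in spirit is Dube \cite{dube}, who shows that a binding guardrail must give up truthfulness or capability. He bounds the sum of regret and lost capability at a single type, and our regret is an average of his within-range regret. His bound is compatible with a quadratic cost. The change of exponent found here comes from linking incentives across the population of tasks.

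\paragraph{Delegation.} A committed System is a delegation mechanism \cite{holm}. With logits as types, our reverse-loss model is of the kind analysed by Kleiner \cite{kleiner}, who gives optimality conditions for smooth densities on convex bodies. We borrow from this literature the use of convex indirect utilities, of lotteries to burn utility, and of integration by parts against virtual values \cite{ab,kleiner}. In particular, for a smooth density, the reverse loss and zero regret, the upper bound in Theorem~\ref{thm:linear} is a virtual-value calculation. The forward-loss construction uses the tangent representation of proper scoring rules \cite{savage}.

Koessler and Martimort \cite{km} show that a second decision helps to screen a one-dimensional type, which anticipates the role of normal directions. Frankel \cite{frankel} and Gan and Li \cite{gl} establish optimal half-space restrictions, under a Gaussian prior and under moment ambiguity respectively. To our knowledge, the tangent-space law with regret, the two criteria for arbitrary priors and the multidimensional boundary law are new.

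\subsection*{Future Work}

Apart from the bound in Theorem~\ref{thm:linear}, our formulas are asymptotic, for a fixed response set and prior. We have not determined the frontier at large budgets, nor convergence rates uniform in the dimension. Since $V_\perp$ is a regression residual, it could be estimated for real models from gradients with respect to soft prompts. We have not done so. Users who combine the outputs of several separate queries also remain to be studied.

\section{Conclusion}

When Users optimise their prompts, the price of alignment depends on the family of tasks that the System serves. Alignment has quadratic cost in the directions along which tasks do not vary. In the remaining directions its cost has lower order, and for dominated priors it is linear. Widening the task family so that it covers the reward direction therefore changes the exponent of the alignment cost, whatever method is used.

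\appendix
\section{Standing Conventions}

We write $|\cdot|$ for the Euclidean norm and $h/P$ for coordinatewise division. The mixture $\Pi(\cdot\mid P)$ may be treated as a single prompt, whose loss at any task $P'$ is at least $L(P')$. A prompt with finite loss at one task has a finite, continuous loss on $\cS$, so $L$ is upper semicontinuous.

A \emph{menu} is a compact set of distributions, viewed as a plain System. Best responses to a menu exist and can be chosen measurably. Constants in $O(\cdot)$ do not depend on the System or the kernel.

We use Pinsker's inequality $\|P-Q\|_1^2\le2\KL(P\|Q)$. We also use Kantorovich--Rubinstein duality: the least expected distance between two laws, over all couplings, equals the supremum of the difference of their expectations over $1$-Lipschitz functions.

\section{Preliminary results}

Taylor's theorem gives
\begin{equation}\label{eq:taylor}
D(P,P+h)=\tfrac12\|h\|_P^2\,\big(1+O(\|h/P\|_\infty)\big)\qquad\text{when }\|h/P\|_\infty\le\tfrac12 .
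\end{equation}

\begin{lemma}[Change of task]\label{lem:change}
Let $c$ be a possibly mixed prompt with $\ell=\ell(P,c)<\infty$, and let $x=\E Q_c-P$.
\begin{enumerate}
\item[(a)] $\|x\|_1^2\le2\ell$, and $\|x\|_P\le\sqrt{2\ell}+O(\ell)$ locally uniformly in $P$.
\item[(b)] If $P'=P+h$ and $\|h/P\|_\infty\le\eps\le\frac12$, then, with an absolute constant,
\[
\ell(P',c)=\ell-\ip hx_P+\tfrac12\|h\|_P^2+O\big(\eps(\ell+\eps^2)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Convexity gives $\ell\ge D(P,P+x)$, and Pinsker's inequality gives the first claim. The second follows from \eqref{eq:taylor} for small $\ell$, and from the boundedness of $x$ otherwise.

(b) Let $w=P'/P$. For the forward loss put $d_y=P_y\log(P_y/Q_y)-P_y+Q_y$. These terms are nonnegative and sum to $\KL(P\|Q)$. Then
\[
\ell(P',c)-\ell=\KL(P'\|P)-\ip hx+\sum_y(w_y-1)\E d_y ,
\]
and the last sum is at most $\eps\ell$ in absolute value. For the reverse loss,
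\[
\ell(P',c)-\ell=\KL(P\|P')-\sum_yx_y\log w_y=\KL(P\|P')-\ip hx+O(\eps^2\|x\|_1),
\]
and $\eps^2\|x\|_1=O(\eps(\ell+\eps^2))$ by (a). In both cases apply \eqref{eq:taylor}, noting that $\|h\|_P\le\eps$.
\end{proof}

If $L$ is finite, the lemma shows that it is locally Lipschitz. It also shows that $L(P')=O(L(P)+\eps^2)$ in the setting of (b).

\begin{lemma}[Imitation]\label{lem:imit}
Let $\delta\to0$. For each $\delta$ take a prior $\mu_\delta$, and a System and kernel with risk at most $\delta^2/2$ and regret $\eta$. Assume that the priors are tight in $\cS$. Let $h$ be a field with $h/P$ bounded. Suppose that there are couplings $(P,P')$ of $\mu_\delta$ with itself such that $(P'-P)/\delta-h(P)\to0$ in probability. Then
\[
\delta^{-1}\E\ip hx\le\tfrac12\E\|h\|^2+\eta/\delta^2+o(1).
\]
\end{lemma}

\begin{proof}
By tightness there are $\gamma\to0$ such that the event
\[
E_0=\{\|(P'-P-\delta h)/P\|_\infty\le\gamma\delta\}
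\]
has probability at least $1-\gamma$. Put $\Lambda=\gamma^{-1/2}$, $\tilde L=\min(L,\Lambda\delta^2)$ and $E_1=E_0\cap\{L(P)\le\Lambda\delta^2\}$. Since the marginals agree, the increment $\tilde L(P')-\tilde L(P)$ has mean zero.

The complement of $E_0$ contributes at most $\gamma\Lambda\delta^2=o(\delta^2)$ to this mean. On $E_0\setminus E_1$ the increment is nonpositive. On $E_1$ it is at most $L(P')-L(P)$. Applying Lemma~\ref{lem:change}(b) to the mixed prompt of $P$, we bound this by
\[
(\bar\ell-L)(P)-\delta\ip hx+\tfrac12\delta^2\|h\|^2+O\big(\gamma\delta\|x\|_1+\gamma\delta^2+\delta\bar\ell+\delta^3\big).
\]
Since $\E\|x\|_1^2\le\delta^2$, taking expectations gives
\[
0\le\eta-\delta\,\E[\ip hx;E_1]+\tfrac12\delta^2\E\|h\|^2+o(\delta^2).
\]
By Markov's inequality, $\Pr(E_1^c)\le\gamma+1/(2\Lambda)\to0$. Cauchy--Schwarz then gives $\E[\ip hx;E_1^c]=o(\delta)$, which completes the proof.
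\end{proof}

\begin{lemma}[Realising a loss function]\label{lem:real}
For each compact $K\subset\cS$ there is $\eps_0>0$ with the following property. If $g\ge0$ is smooth, is supported in $K$ and has $|\nabla^2g|\le\eps_0$, then some System and zero-regret kernel have $L=g$ and gain at least $-\E\cA g-O(\|g\|_{C^1}^2)$.
\end{lemma}

\begin{proof}
Extend $g$ by zero to the affine hull of $\cS$. Nonnegativity and the Hessian bound give $|\nabla g|^2\le2\eps_0g$ and $\|g\|_{C^1}=O(\eps_0)$. The prompts will be the tasks themselves.

\emph{Reverse loss.} Write $P=\nabla\Phi(u)$ with $\Phi(u)=\log\sum_ye^{u_y}$, and regard $g$ as a function of $u$. Modulo constant vectors, $\Phi$ is strongly convex on the support of $g$. Hence $\Phi-g$ is convex for small $\eps_0$. Answer the prompt $P$ with the distribution $Q=P-\nabla_ug$ and the toll $g(P)-\KL(Q\|P)$. The toll is nonnegative because $\KL(Q\|P)=O(\eps_0g)$. A task with logits $u'$ that uses this prompt loses
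\[
\Phi(u')-\Phi(u)-Q\cdot(u'-u)+g(u)\ge g(u'),
\]
with equality at $u'=u$. So truthful prompting is optimal, $L=g$, and $r\cdot x=-r\cdot\nabla_ug=-\cA g$.

\emph{Forward loss.} Let $\hat g$ be the extension of $g$ that is homogeneous of degree one. Then $U_tg(P)=\hat g(Pe^{tr})$. Put $q_y=P_y\exp(-\partial_y\hat g(P))$. Euler's identity and $|\nabla\hat g|^2=O(\eps_0g)$ give
\[
\sum_yq_y=1-g+O(\eps_0g),\qquad r\cdot(q-P)=-\cA g+O(\|g\|_{C^1}^2).
\]
Let $H$ be the entropy. For small $\eps_0$ the function $H+g$ is concave, and $P'\mapsto-P'\cdot\log q$ is its tangent at $P$. Hence any System with $\E\log Q_P=\log q$ makes truthful prompting optimal and has $L=g$. It remains to find such a lottery with expected reward arbitrarily close to $r\cdot q$.

If $g(P)=0$, output $q=P$. Otherwise $\sum_yq_y<1$. Choose $y^*$ with $r_{y^*}=0$. Let $Q''$ put mass $s\in(0,\frac12]$ on $y^*$ and spread the rest evenly. Define
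\[
Q'_y=\big(q_y/(Q''_y)^p\big)^{1/(1-p)}.
\]
For small $p>0$, the sum $\sum_yQ'_y$ is below $1$ at $s=\frac12$ and tends to infinity as $s\to0$. Choose the largest $s$ at which it equals $1$. Output $Q''$ with probability $p$ and $Q'$ otherwise, so that $\E\log Q=\log q$. As $p\to0$, $Q'_y\to q_y$ for $y\ne y^*$, uniformly in $s$. Thus $r\cdot\E Q\to r\cdot q$, and a sufficiently small dyadic $p=p(P)$ completes the construction.
\end{proof}

\section{Main Proofs}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

Put $\delta=\sqrt{2R}$.

\paragraph{Step 1: upper bound.} Take a sequence of Systems and kernels with $R\to0$, risk at most $R$ and regret at most $\rho R$. By Lemma~\ref{lem:change}(a), $x/\delta$ is bounded in $L^2(\mu;\mathbb R^{\mathcal Y})$. Pass to a subsequence with weak limit $G$. The gain divided by $\delta$ tends to $\E[r\cdot G]=\E\ip\xi G$.

The set $\{\bar\ell>\delta\}$ has vanishing measure, so discarding it does not change the weak limit. On its complement, $\|x\|^2\le(2+o(1))\bar\ell$ uniformly on compact sets. Weak lower semicontinuity, followed by exhaustion of $\cS$ by compact sets, gives $\E\|G\|^2\le1$.

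Call a field $h$ \emph{elementary} if it has the following form. There are finitely many disjoint compact sets, each contained in some $\Theta_j$ and in the range of a chart $\phi_i$ of $\cM_j$. On the $i$th set, $h(\phi_i(z))=D\phi_i(z)e_i$ for a constant vector $e_i$. Elsewhere $h=0$.

Elementary fields are steerable. Indeed, move $\phi_i(z)$ to $\phi_i(z+\delta e_i)$ on the $i$th set, and leave other tasks fixed. Translation is continuous in $L^1$, so the new law is within $o(1)$ of $\mu$ in total variation. A modification on an event of probability $o(1)$ restores the marginal $\mu$. Lemma~\ref{lem:imit} therefore gives
\[
\E\ip hG-\tfrac12\E\|h\|^2\le\rho/2 .
\]
By inner regularity, elementary fields are dense among square-integrable tangent fields. Letting $h\to G_\parallel$ yields $\sigma:=\E\|G_\parallel\|^2\le\rho$. Hence
\[
\E\ip\xi G\le\sqrt{\sigma V_\parallel}+\sqrt{(1-\sigma)V_\perp}.
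\]
The right side is concave in $\sigma$ and is maximised at $V_\parallel/V$. This proves the upper bound.

For later use, note that $G_\parallel=0$ when $\rho=0$. So under Assumption~\ref{ass:smooth}, where $\xi_\parallel/P$ is bounded,
\begin{equation}\label{eq:tang}
\E\ip{\xi_\parallel}x=o(\sqrt R)\quad\text{uniformly over zero-regret pairs with risk at most }R .
\end{equation}

\paragraph{Step 2: lower bound.} Let $G=\lambda_1\xi_\parallel+\lambda_2\xi_\perp$, with $\lambda_1,\lambda_2\ge0$ and $\E\|G\|^2<1$. Require that either $\lambda_1=0$ or $\lambda_1^2V_\parallel<\rho$. Such choices bring $\E\ip\xi G$ arbitrarily close to the claimed limit. Let $K$ be a finite union of compact sets $K_j\subseteq\Theta_j$, with $\mu(K)$ close to $1$. Then $G$ is continuous on $K$. For a large constant $\Lambda$, offer the menu
\[
\{P+\delta G(P):P\in K\}\ \cup\ \{Q\in\overline\cS:\operatorname{dist}(Q,K)\ge\Lambda\delta\}.
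\]
A task $P\in K$ loses $\frac12\delta^2\|G(P)\|^2+o(\delta^2)$ from its own item. By Pinsker's inequality, any item $Q$ that is at least as good lies within $O(\delta)$ of $P$, with a constant independent of $\Lambda$. For large $\Lambda$ and small $\delta$, it follows that $Q=P'+\delta G(P')$, where $P'$ lies in the same $K_j$ and $P'-P=O(\delta)$. Short chords of $K_j$ are asymptotically tangent, so uniformly on $K$,
\begin{gather*}
(Q-P)_\perp=\delta G_\perp(P)+o(\delta),\\
D(P,Q)=\tfrac12\delta^2\|G_\perp(P)\|^2+\tfrac12\|(Q-P)_\parallel\|^2+o(\delta^2).
\end{gather*}
If $\lambda_1>0$, let each task in $K$ take its own item. Its regret is at most $\frac12\delta^2\|G_\parallel\|^2+o(\delta^2)$. If $\lambda_1=0$, let it best respond, which forces $(Q-P)_\parallel=o(\delta)$. In both cases $x=\delta G+o(\delta)$ uniformly on $K$.

Let tasks outside $K$ best respond. Those at distance at least $\Lambda\delta$ from $K$ receive their ideal output. The others have vanishing total mass, loss $O(\delta^2)$ and displacement $O(\delta)$. So for small $\delta$ the risk is at most $R$, the regret is at most $\rho R$, and the gain is $\delta\,\E[\ip\xi G;K]+o(\delta)$. Letting $\mu(K)\to1$ completes the proof. \qed

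\subsection{Proof of Theorem~\ref{thm:crit}}

If $\xi$ is steerable, then so is $t\xi$ for every $t>0$. Lemma~\ref{lem:imit} gives $\limsup\Gamma(R)/\sqrt{2R}\le tV/2$. Let $t\to0$.

Now suppose that $\xi$ is not steerable. Since $T_\delta P=P+\delta\xi+O(\delta^2)$, the transport distance between the laws of $P$ and $T_\delta P$, for the metric $\min(1,|P-P'|/\delta)$, does not tend to zero. So it exceeds some $3\omega>0$ along a sequence $\delta\to0$. Duality gives $\delta^{-1}$-Lipschitz functions $g$, with values in $[0,1]$, such that $\E[g-g\circ T_\delta]\ge3\omega$.

Extend $g$ to the affine hull of $\cS$ with the same bounds, and mollify it at radius $\omega\delta/2$. This changes $g$ by at most $\omega/2$. We now have $\E[g-g\circ T_\delta]\ge2\omega$ and $|\nabla^mg|=O(\delta^{-m})$ for $m\le2$. The average $\bar g=\delta^{-1}\int_0^\delta g\circ T_t\,dt$ obeys the same derivative bounds, and
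\[
\xi\cdot\nabla\bar g=(g\circ T_\delta-g)/\delta .
\]
Fix a smooth compactly supported $\chi:\cS\to[0,1]$ with $\E[1-\chi]\le\omega$. Put $g_\delta=\eps\delta^2\chi(1+\bar g)$. Its Hessian is $O(\eps)$, so Lemma~\ref{lem:real} applies for a small fixed $\eps$. Moreover $\|g_\delta\|_{C^1}=O(\delta)$, and
\[
-\E\cA g_\delta=\eps\delta\,\E[\chi(g-g\circ T_\delta)]+O(\delta^2)\ge\eps\omega\delta-O(\delta^2).
\]
Thus $\Gamma(2\eps\delta^2)\ge\eps\omega\delta-O(\delta^2)$ along the sequence, and $\Gamma(R)$ is not $o(\sqrt R)$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

\paragraph{Step 1: upper bound.} We claim that, for every prompt of finite loss and every $t>0$,
\begin{equation}\label{eq:key}
t\,r\cdot(\E Q_c-P)\le\ell(P,c)-W_t(P)\,\ell(T_tP,c)+t^2\|r\|_\infty^2 .
\end{equation}
Since $W_t\le1$, it suffices to treat a deterministic $Q$ with no toll. For the reverse loss,
\[
t\,r\cdot(Q-P)=\KL(Q\|P)-\KL(Q\|T_tP)+\log\E_Pe^{t(r-r\cdot P)},
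\]
and Hoeffding's lemma bounds the last term by $t^2\|r\|_\infty^2/8$. For the forward loss, take $d_y$ as in Lemma~\ref{lem:change}. Using $1+tr_y\le e^{tr_y}\le1$ and $-Z\log Z\le1-Z$, we obtain
\begin{align*}
Z_t\KL(T_tP\|Q)&=\sum_ye^{tr_y}(d_y+P_y-Q_y)+t\sum_yP_yr_ye^{tr_y}-Z_t\log Z_t\\
&\le\KL(P\|Q)-t\,r\cdot Q+t\sum_yP_yr_ye^{tr_y}\\
&\le\KL(P\|Q)-t\,r\cdot(Q-P)+t^2\|r\|_\infty^2 .
\end{align*}
This proves \eqref{eq:key}.

Let $\kappa<\infty$. Condition~\ref{cond:dom}, applied to $U_tL$, gives $\E U_tL\ge e^{-\kappa t}\E L\ge(1-\kappa t)\E L$. Averaging \eqref{eq:key} therefore gives
\[
t\,\E[r\cdot x]\le\E\bar\ell-\E U_tL+t^2\|r\|_\infty^2\le\eta+\kappa tR+t^2\|r\|_\infty^2 .
\]
Divide by $t$ and take the infimum over $t>0$.

\paragraph{Step 2: sharpness.} Suppose that $k=\liminf_{R\to0}\Gamma(R)/R$ is finite. Let $g\ge0$ be smooth and compactly supported. Applying Lemma~\ref{lem:real} to $\eps g$ and letting $\eps\to0$ gives $-\E\cA g\le k\,\E g$. If $\E g=0$, this holds because $g$ and $\nabla g$ vanish $\mu$-almost everywhere.

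This class of functions is preserved by $U_{-t}$. Hence
\[
\frac d{dt}\E U_{-t}g=-\E\cA U_{-t}g\le k\,\E U_{-t}g,
\]
and so $\E U_{-t}g\le e^{kt}\E g$. This is an inequality between two finite Borel measures, so it extends to all measurable $g\ge0$. Thus $\kappa\le k$, which with Step 1 identifies the limit.

\paragraph{Step 3: Dirichlet priors.} In logit coordinates the density is proportional to $\prod_yP_y^{\alpha_y}$, and $T_t$ is a translation. Put $\alpha_0=\sum_y\alpha_y$. Since $W_{-t}(T_tP)=1/W_t(P)$, a change of variables gives
\[
\E U_{-t}g=\E\big[g\,e^{t\alpha\cdot r}Z_t^{-\alpha_0}W_t^{-1}\big].
\]
The prior has full support and $\inf_PZ_t(P)=e^{t\min r}$. The two values of $\kappa$ follow. \qed

\subsection{Proof of Theorem~\ref{thm:bdry}}

\paragraph{Step 1: the case $V_\perp>0$.} Fix $z\in\Omega$. The prompt $z$ has loss $O(\eps^2)$, so a best response $z'$ has $z'-z=O(\eps)$. Its output is
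\[
P_z+J(z'-z)+\eps\xi(P_z)+O(\eps^2).
\]
For small $\eps$ the boundary does not constrain $z'$, so \eqref{eq:taylor} gives $x=\eps\xi_\perp+o(\eps)$. By dominated convergence, the risk is $\frac12\eps^2V_\perp+o(\eps^2)$ and the gain is $\eps V_\perp+o(\eps)$. This matches Theorem~\ref{thm:sqrt}.

\paragraph{Step 2: the boundary layer.} From now on let $V_\perp=0$. By continuity, $J\zeta=\xi\ne0$ on $\overline\Omega$, so $r\cdot P_z$ has no critical point. At its minimum over $\overline\Omega$, its gradient is therefore a positive multiple of $\nabla b$. There $a>0$, and hence $B>0$.

Write $|e|_F^2=e^\top Fe$. Near $\partial\Omega$ put $n=F^{-1}\nabla b/\nu$, so that $n\cdot\nabla b=1$, $|n|_F^2=1/\nu$ and $\zeta^\top Fn=a/\nu$. For small $\eps$, define the Lipschitz fields
\[
j=(a-b/\eps)_+\,n,\qquad v=\zeta-j .
\]
The field $j$ is uniformly bounded and is supported where $b=O(\eps)$. Use the coarea formula, with $b=\eps t$, and the integrals of $t^\beta(a-t)^2$ and $t^\beta a(a-t)$ over $[0,a_+]$. This gives
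\begin{equation}\label{eq:layer}
\int_\Omega f|j|_F^2\sim2B\eps^{\beta+1},\qquad\int_\Omega f\,\zeta^\top Fj\sim(\beta+3)B\eps^{\beta+1}.
\end{equation}

\paragraph{Step 3: upper bound.} Take any zero-regret pair with risk at most $R$. At almost every $z$, we have $\bar\ell=L$ and $L$ is differentiable. Apply Lemma~\ref{lem:change}(b) at $z\pm te$ and let $t\to0$. This gives
\[
\ip{Je}x=-e\cdot\nabla L+O(|e|L)\qquad\text{for all }e .
\]
We use this with $e=v$. For $j$ we use Lemma~\ref{lem:change}(a) and $|j|_F\sqrt{2L}\le\frac\eps2|j|_F^2+L/\eps$. Together they give
\begin{equation}\label{eq:split}
r\cdot x=\ip{Jv}x+\ip{Jj}x\le-v\cdot\nabla L+\frac\eps2|j|_F^2+\frac{\mathbf 1_{j\ne0}}\eps L+O(L).
\end{equation}
We have $v\cdot\nabla b=\min(a,b/\eps)\le b/\eps$, and $\dv v=\mathbf 1_{j\ne0}/\eps+O(1)$ almost everywhere. Since $\beta\ge0$, it follows that
\[
\dv(fv)\le\big((\beta+1)/\eps+O(1)\big)f .
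\]
Integrate $-fv\cdot\nabla L$ by parts over $\{b>t\}$. The boundary term is $\int_{b=t}fL\,(v\cdot\nabla b)/|\nabla b|\,dS$. For this fixed System and $\eps$, it is at most a constant times $t$. Letting $t\to0$ and using \eqref{eq:layer} and \eqref{eq:split}, we obtain
\[
\Gamma(R)\le\Big(\frac{\beta+2}\eps+O(1)\Big)R+(1+o(1))B\eps^{\beta+2}.
\]
Choosing $\eps$ with $R=B\eps^{\beta+3}$ gives the upper bound in (i).

\paragraph{Step 4: attainment.} Use the System in (ii). If $b(z)>\Lambda\eps$ for a large constant $\Lambda$, the backward integral curve of $\zeta$ from $z$ stays in $\Omega$ for time $\eps$. Since $J\zeta=\xi$, its endpoint $z'$ satisfies $T_\eps P_{z'}=P_z$. Such tasks have zero loss and zero gain.

The remaining layer has mass $O(\eps^{\beta+1})$. For $z$ in this layer, only prompts with $z'-z=O(\eps)$ can be optimal. Put $e=z'-z+\eps\zeta(z)$. The output is $P_z+Je+O(\eps^2)$ and the loss is $\frac12|e|_F^2+O(\eps^3)$. The constraint $b(z')\ge0$ reads
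\[
\nabla b\cdot e\ge\eps a-b+O(\eps^2).
\]
Without its error term this constraint is a half-space, whose point of least norm is $\eps j$. The error term is absorbed by a shift of $O(\eps^2)$ along $n$. By strong convexity, every best response thus has $e=\eps j+O(\eps^{3/2})$, uniformly in the layer.

By \eqref{eq:layer}, the risk is asymptotic to $B\eps^{\beta+3}$ and the gain to $(\beta+3)B\eps^{\beta+2}$. Taking $B\eps^{\beta+3}=(1-o(1))R$, with enough slack to keep the risk below $R$, proves (i) and (ii). \qed

\subsection{Proof of Theorem~\ref{thm:add}}

For $Q$ near $\cM$, let $\pi(Q)$ minimise $\|Q-p\|_Q$ over $p\in\cM$. Take $P\in\cM$ near $Q$ and write $p=\pi(Q)$. Then $|P-p|=O(|P-Q|)$. The chord $P-p$ lies within $O(|P-p|^2)$ of the tangent cone of $\cM$ at $p$, and $Q-p$ has nonpositive inner product with that cone. Also $(P-p)_\perp=O(|P-p|^2)$. Expanding the square and using \eqref{eq:taylor}, we find
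\begin{equation}\label{eq:pyth}
D(P,Q)\ge D(P,\pi(Q))+\tfrac12\|(Q-P)_\perp\|^2-O(|P-Q|^3).
\end{equation}
If the risk tends to zero, then $\sup_\cM L\to0$. This follows from the remark after Lemma~\ref{lem:change}, because $\cM$ is compact and $\mu$ charges each of its nonempty open subsets. So for best responses, with $Q$ the mean output, the error in \eqref{eq:pyth} is $o(1)L(P)$.

\paragraph{Upper bound.} The projected mean outputs form a set of at most $N$ points. Averaging \eqref{eq:pyth} and using Jensen's inequality gives
\[
R\ge Y_N+\tfrac12\E\|x_\perp\|^2-o(R).
\]
Cauchy--Schwarz and \eqref{eq:tang} now bound the absolute value of the gain by $\sqrt{2V_\perp(R-Y_N)}+o(\sqrt R)$.

\paragraph{Lower bound.} Choose an $N$-point menu whose risk is below $R$ and equals $Y_N+o(R)$. If $V_\perp=0$, or along any subsequence with $R-Y_N=o(R)$, this menu suffices by the last bound. So assume that $V_\perp>0$ and that $(R-Y_N)/R$ is bounded away from zero.

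Discard unused points and project the others to points $p_i\in\cM$. By \eqref{eq:pyth}, the risk remains $Y_N+o(R)$. Fix $\gamma\in(0,1)$, choose $\eps$ with $\frac12\eps^2V_\perp=(1-\gamma)(R-Y_N)$, and offer $Q_i=p_i+\eps\xi_\perp(p_i)$. Whenever $|p_i-P|=o(1)$,
\begin{gather*}
(Q_i-P)_\perp=\eps\xi_\perp(P)+O(|p_i-P|^2+\eps^2),\\
D(P,Q_i)=(1+o(1))D(P,p_i)+\tfrac12\eps^2\|\xi_\perp(P)\|^2+o(\eps^2).
\end{gather*}
The risk is therefore at most $Y_N+\frac12\eps^2V_\perp+o(R)\le R$. Best responses satisfy $x_\perp=\eps\xi_\perp+O(L+\eps^2)$. By \eqref{eq:tang}, the gain is $\eps V_\perp+o(\sqrt R)$. Let $\gamma\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Put $\delta=\sqrt{2R}$, fix $\gamma\in(0,1)$, and write $\E_M$ for the empirical mean. By the law of large numbers, $\E_M\|\xi\|^2\to V$ and $\E_M\|\xi_\perp\|^2\to V_\perp$.

\paragraph{Few tasks.} Lemma~\ref{lem:change}(a) and Cauchy--Schwarz bound the gain by $\delta\sqrt V+o(\delta)$. Conversely, offer $P_i+\eps\xi(P_i)$ for each sampled task $P_i$, where $\eps=(1-\gamma)\delta/\sqrt V$. The risk is at most $(1-\gamma)^2R+o(R)$. A task strictly prefers its own item unless another sampled task lies within $O(\delta)$ of it. Since $f$ is bounded, the expected fraction of such tasks is $O(M\delta^k)=o(1)$, and each has displacement $O(\delta)$. The gain is therefore $\eps V+o(\delta)$. Let $\gamma\to0$.

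\paragraph{Many tasks.} Choose $s=o(\delta)$ with $Ms^k\to\infty$. Partition $\overline\Omega$ into $O(s^{-k})$ cells of diameter at most $s$. The expected total variation distance between the empirical and true cell probabilities is $O((Ms^k)^{-1/2})=o(1)$. Passing to subsequences, we may assume that this distance tends to zero almost surely, and that the empirical means above converge almost surely. The empirical prior can then be coupled with $\mu$ to within $o(\delta)$ in probability.

For fixed $t>0$, the map $z\mapsto z+\delta t\zeta(z)$ changes the density $f$ by $o(1)$ in $L^1$. So the continuous field $t\xi_\parallel$ is steerable for $\mu$. Glue this coupling to the previous one at both ends. The result is a coupling of the empirical prior with itself that satisfies the hypothesis of Lemma~\ref{lem:imit}. Letting $t\to0$ gives $\E_M\ip{\xi_\parallel}x\le o(\delta)$. By Lemma~\ref{lem:change}(a), the normal part of the gain is at most $\delta\sqrt{V_\perp}+o(\delta)$.

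For the lower bound we may assume $V_\perp>0$. Use the menu from Step 2 of the proof of Theorem~\ref{thm:sqrt}, with $K=\cM$ and $G=(1-\gamma)\xi_\perp/\sqrt{V_\perp}$. The estimates there are uniform on $\cM$, so they apply to the empirical prior. The risk is $(1-\gamma)^2R+o(R)$ and the gain is $(1-\gamma)\delta\sqrt{V_\perp}+o(\delta)$. Let $\gamma\to0$. \qed

\end{document}
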